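\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Var}{Var}

\title{Super-Exponential Regret for UCT and AlphaZero\\ on Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The super-exponential lower bounds of \citet{cm} and \citet{om} for Monte-Carlo tree search use a hand-built environment. We show that this behaviour also occurs in the average case. On Pearl's random game of depth $D$, with independent continuous rewards at the leaves, Polynomial UCT and AlphaZero's selection rule do asymptotically no better than a uniformly random move for $\exp_2(\exp_2(\Omega(D)))$ trajectories. For UCT this lasts for a tower of $D^{1-o(1)}$ exponentials. The bounds hold for every branching factor, exploration constant and recommendation rule, and are tight up to the constant in the $\Omega$ and the $o(1)$. When an evaluator solves a random fraction of the positions, the budget needed to avoid losing a won game drops, at an explicit threshold, from super-exponential to independent of $D$. Finally, with rewards in $\{0,1\}$, $\exp(O(D^2))$ trajectories suffice on every tree.
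\end{abstract}

\section{Introduction}

On the $D$-chain environment of \citet{cm}, UCT \citep{ks} needs a tower of exponentials to find the best reward, and Polynomial UCT needs a double exponential. \citet{om} repaired these proofs and extended them to AlphaZero \citep{silver}. Since the $D$-chain was designed to mislead the search, one could hope that a typical tree causes no such trouble.

We show that this hope fails for the classical random game of \citet{pearl80}, which exhaustive minimax solves with $b^D$ evaluations when there are $b$ actions. After super-exponentially many trajectories, the search has gathered almost no information about which move is best. Earlier evidence of failure on natural or random games is either experimental \citep{rss} or, in the theorem of \citet{nr}, uses an exploration constant that grows with the budget. We know of no previous super-exponential lower bound for a random game.

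The proof has two parts. First, a subtree of height $\Theta(k)$ hides some leaves that decide its value, for about as long as a $k$-chain would, with probability roughly $e^{-O(k)}$. Second, the minimax recursion amplifies this small amount of ignorance at an exponential rate on the way to the root.

After defining the environment and bounding the worst case, we carry out these two steps and deduce the lower bounds (Theorems~\ref{th:poly} and~\ref{th:uct}). We end with two situations in which the search is much faster (Theorems~\ref{th:eval} and~\ref{th:binary}).

\section{The random game environment}

Take a complete $b$-ary tree of even depth $D$, with $b\ge2$. The \emph{height} of a node is its distance to the leaves. Max plays at even heights, including the root, and Min at odd heights. Every leaf has a reward in $[0,1]$, and $V(v)$ is the minimax value of the node $v$. A \emph{move} is a child of the root, and it is \emph{optimal} if it has the value of the root. In the \emph{random game}, the rewards are drawn once and for all, independently, from a law $\mu$ whose density is bounded by some $\Lambda$.

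Let $s\in(0,1)$ solve $s^b+s=1$, and set
\[
\xi=1-s,\qquad \lambda=bs^{b-1}=b(1-s)/s,\qquad r^*=1-1/\lambda .
\]
Since $(b/(b+1))^b>1/e>1/(b+1)$, we have $s<b/(b+1)$ and so $\lambda>1$.

We call $\mu$ \emph{decisive} if $\mu([0,a_-])=\xi$ and $\mu([a_+,1])=s$ for some $a_-<a_+$. An example is a win/loss outcome perturbed by an arbitrarily small uniform score. A node is then won by Max if $V\ge a_+$, and by Min if $V\le a_-$. The game is balanced: as $s=1-s^b$, at every height the player to move wins with probability $s$. A \emph{blunder} is a move won by Min when the root is won by Max.

To model an evaluator, each internal node other than the root is \emph{solved} with probability $r$, independently of everything else. Leaves and solved nodes are \emph{terminal}. Our main case is $r=0$.

\paragraph{The algorithms.}
A trajectory descends from the root until it meets a terminal node $v$, and receives the reward $V(v)$. Suppose that it is at a node through which $t$ earlier trajectories have passed; we call $t$ the \emph{time} at that node. If $m_i$ of them went to the child $i$, with mean reward $X_i$, then Max selects a child with the largest index $B_i=X_i+\beta_i(t,m_i)$. Min does the same with $1-X_i$ in place of $X_i$. For UCT, Polynomial UCT and AlphaZero respectively,
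\[
\beta_i(t,n)=c_i\sqrt{\frac{\ln t}{n}},\qquad
\beta_i(t,n)=c_i\sqrt{\frac{\sqrt t}{n}},\qquad
\beta_i(t,n)=c_i\frac{\sqrt t}{n+1}.
\]
The weights satisfy $1/c\le c_i\le c$ for a constant $c\ge1$; for AlphaZero, $c_i$ is $c_{\mathrm{puct}}$ times the policy weight. An unvisited child has infinite index under the first two rules, and a default value $X_i\in[0,1]$ under the third. Weights, defaults and tie-breaking orders may vary from node to node, but are fixed before the game is drawn. The first selection at each node is therefore fixed as well, and we label the children so that it is never child $b$.

We say that the search is \emph{$\delta$-blind for $T$ trajectories} if every move $\hat A$ computed from the first $T$ trajectories and their rewards satisfies
\[
|\Prob(\hat A\text{ is optimal})-1/b|\le\delta,
\]
and also, when $\mu$ is decisive,
\[
|\Prob(\hat A\text{ is a blunder})-(s-s^b)|\le\delta .
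\]
The numbers $1/b$ and $s-s^b$ are the probabilities for a uniformly random move. For $b=2$, $s-s^b\approx0.236$.

\begin{remark}
The move $A_t$ made by trajectory $t\le T$ is a valid choice of $\hat A$. For decisive $\mu$, blindness therefore implies linear regret:
$\E\sum_{t\le T}\big(V(\text{root})-V(A_t)\big)\ge(a_+-a_-)(s-s^b-\delta)\,T$.
\end{remark}

We write $\exp_2(x)=2^x$, $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$, with real arguments of $\tow$ rounded down, and $\log^*x=\min\{j:\tow(j)\ge x\}$. The positive constants $C$ and $\kappa$ depend only on $b,c,\mu,r$ and may change from line to line.

\section{Worst-case convergence}

The lemmas of this section hold on every tree. The successive trajectories through a node $v$ depend only on the subtree of $v$. So we may define $S_v(n)$ as the total reward of the first $n$ trajectories of the algorithm started at $v$. We say that $v$ is
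\[
(x,R)\text{-\emph{high} if } S_v(n)\ge xn-R\ \text{ for all }n,\qquad
(x,R)\text{-\emph{low} if } S_v(n)\le xn+R\ \text{ for all }n.
\]
A terminal node is $(V,0)$-high and $(V,0)$-low. By \emph{summation}, if each child $i$ of a non-terminal node is $(x,R_i)$-high, then the node is $(x,\sum_iR_i)$-high, and likewise for low.

Let $g(t)=\ln t$ for UCT and $g(t)=\sqrt t$ for the other two rules, and let $G=g^{-1}$. Let $\theta=1/2$ for AlphaZero and $\theta=3/4$ otherwise. For $1\le n\le t$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:bonus}
n\beta_i(t,n)\le ct^\theta,
\qquad\text{and}\qquad
\beta_i(t,n)\ge\eps\ \Longrightarrow\ n\le c^2g(t)/\eps^2 .
\end{equation}
Moreover, for $q\ge1$ and $R\ge2$,
\begin{equation}\label{eq:G}
G(R)\ge R^2,\qquad G(qR)\ge q^2G(R).
\end{equation}
Set $K=4b^3c^4$ and $F(R)=G(KR)$, and write $F^j$ for the $j$-th iterate of $F$.

Let $v$ be a non-terminal Max node, and let $I(t)\ge0$ be the largest index at time $t$. For $x\le1$,
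\begin{equation}\label{eq:short}
xN-S_v(N)\le b\Big(1+cN^\theta+\max_{1\le t\le N}t\,(x-I(t))^+\Big).
\end{equation}
Indeed, suppose that child $i$ receives $n+1$ of the first $N$ trajectories. The last of them contributes at most $1$ to the left side. If $n\ge1$ and that last selection occurs at time $t\ge n$, the others contribute $xn-S_i(n)=n(x-I(t))+n\beta_i(t,n)$.

\begin{lemma}\label{lem:step}
Let $\eps\in(0,1]$ and $R\ge\eps^{-3}$. Suppose that a non-terminal Max node has an $(x,R)$-high child. Then the index of this child is at least $x$ at all times $t\ge G(2c^2R)$, and the node is $(x-\eps,\frac12F(R/b))$-high. Symmetrically, a non-terminal Min node with an $(x,R)$-low child is $(x+\eps,\frac12F(R/b))$-low.
\end{lemma}

\begin{proof}
Necessarily $x\le1$, so after $n\ge1$ visits the mean of the child is at least $x-\min(1,R/n)$. If $g(t)\ge2c^2R$, its bonus is at least $\sqrt{R/n}$ under the first two rules, and at least $2R/(n+1)$ under the third. This proves the first claim, including for $n=0$.

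The maximum in \eqref{eq:short} is thus at most $G(2c^2R)$. Since $bcN^{3/4}\le\eps N+(bc)^4\eps^{-3}$,
\[
(x-\eps)N-S_v(N)\le b+(bc)^4R+b\,G(2c^2R)\le2(bc)^4G(2c^2R)\le\tfrac12F(R/b),
\]
where the last step is \eqref{eq:G} with $q=2b^2c^2$.
\end{proof}

\begin{lemma}\label{lem:worst}
Let $v$ have height at most $2j$. For all $n$:
\begin{enumerate}
\item[(a)] $|S_v(n)-nV(v)|\le j\eps n+F^j(\eps^{-3})$ for all three rules and all $\eps\in(0,1]$;
\item[(b)] $|S_v(n)-nV(v)|\le K^{2^j-1}n^\theta$ for Polynomial UCT and AlphaZero.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. Terminal nodes satisfy every bound below.

(a) Let $R=F^j(\eps^{-3})$. A Min node of height $2j+1$ is $(V-j\eps,bR)$-high by summation, and $(V+(j+1)\eps,F(R/b))$-low by Lemma~\ref{lem:step}. A Max node of height $2j+2$ is then $(V-(j+1)\eps,F(R))$-high by Lemma~\ref{lem:step}, and $(V+(j+1)\eps,bF(R/b))$-low by summation. By \eqref{eq:G}, both $bR$ and $bF(R/b)$ are at most $F(R)$.

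(b) Let $\alpha=1-\theta$, so that $\beta_i(t,n)\ge t^\alpha n^{-2\alpha}/(2c)$ for $n\ge1$. Suppose that the best child of a Max node $v$ satisfies $S(n)\ge nV(v)-An^\theta$, with $A\ge1$. Its index is at least
\[
V(v)-An^{-\alpha}+\frac{t^\alpha}{2c}\,n^{-2\alpha}\ \ge\ V(v)-\frac{cA^2}{2t^\alpha},
\]
by minimising over $n^{-\alpha}$. The final bound also holds when $n=0$, since $\sqrt t/c\ge1-c/(4\sqrt t)$. By \eqref{eq:short}, $S_v(N)\ge NV(v)-3bcA^2N^\theta$. The upper bound at a Min node is symmetric. In the two remaining cases, summation replaces $A$ by $bA$. One or two levels therefore replace $A$ by at most $3b^3cA^2\le KA^2$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $\eps\in(0,1]$, $R\ge\eps^{-3}$ and $T\ge F(R)$. If some move is $(x,R)$-high, then no $(x-2\eps,R)$-low move is a most visited move after $T$ trajectories.
\end{lemma}

\begin{proof}
Suppose that the low move $i$ is selected at time $t<T$, after $n\ge1$ visits. By Lemma~\ref{lem:step}, either $t<G(2c^2R)$ or $R/n+\beta_i(t,n)\ge2\eps$. By \eqref{eq:bonus},
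\[
n\le\max\{G(2c^2R),\ R/\eps,\ c^2\sqrt T/\eps^2\}.
\]
Each term is at most $T/(4b)$, by \eqref{eq:G} and $\sqrt T\ge KR$. The move thus has at most $1+T/(4b)<T/b$ visits.
\end{proof}

In the random game, with probability at least $1-b^{-D}$, any two leaf rewards differ by at least $\Delta=b^{-3D}/\Lambda$. On this event, apply Lemma~\ref{lem:worst}(a) and Lemma~\ref{lem:root} with $j=D/2$ and $\eps=\Delta/(D+2)$. The most visited move is optimal as soon as
\begin{equation}\label{eq:upper}
T\ge F^{D/2+1}(e^{CD}).
\end{equation}

\section{Traps}

In the $D$-chain, the best path is starved by a sequence of alternatives whose rewards increase towards the root. We reuse this mechanism of \citet{cm}, together with the observation of \citet{om} that it must start from a large enough count.

The difficulty is that our alternatives are random subtrees as tall as the chain itself. Prescribing their leaves is too improbable. Prescribing only their values is not enough, because they contain traps of their own and need not have converged. Instead, we prescribe the values of all their descendants a few levels down, which removes a few iterations of $F$ from their convergence time. Our chain gains one iteration of $F$ every two levels, as fast as the worst case in Lemma~\ref{lem:worst}, so it never loses this lead.

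\paragraph{Ranks.}
Write each reward as $\varphi(U)$, where $\varphi$ is the quantile function of $\mu$ and the \emph{rank} $U$ is uniform on $[0,1]$. Then $\varphi(u')-\varphi(u)\ge(u'-u)/\Lambda$ for $u<u'$, and $V=\varphi(W)$, where $W$ is the minimax value of the ranks. At height $2j$,
\[
\Prob(W\le x)=f^j(x),\qquad\text{where } f(x)=\big(1-(1-x)^b\big)^b
\]
and $f^j$ is the $j$-th iterate \citep{pearl80}. The derivative $f'(x)=b^2\big((1-x)-(1-x)^{b+1}\big)^{b-1}$ is at most $b^2$, vanishes at $0$ and $1$, and strictly increases and then strictly decreases. Hence the only fixed points of $f$ are $0,\xi,1$, with $f(x)<x$ on $(0,\xi)$ and $f(x)>x$ on $(\xi,1)$.

Fix $0<x_0<y_0<f^{-1}(x_0)<\xi<z_0<1$, and let $x_i,y_i,z_i$ be the images of $x_0,y_0,z_0$ under $f^{-i}$. Then
\[
x_0<y_0<x_1<y_1<\dots<\xi<\dots<z_1<z_0 .
\]
Since $f'\le b^2$, there is a positive constant $\gamma\le1/(c^2Kb^6)$ such that, with $\gamma_i=\gamma b^{-2i}$,
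\begin{equation}\label{eq:gaps}
y_i-x_i\ge\gamma_i\quad(i\ge0),\qquad \varphi(x_i)-\varphi(y_{i-1})\ge5\gamma_i\quad(i\ge1).
\end{equation}
Define
\[
M_0=\gamma_1^{-3},\qquad M_{i+1}=F(M_i),\qquad T_i=\big\lceil\gamma_{i+1}^{-6}M_{i+1}\big\rceil,\qquad j_0=T_0 .
\]
Note that $j_0$ is a constant, and that $M_{i-1}\ge\gamma_i^{-3}$ because $F(R)\ge b^6R$ for $R\ge1$.

\paragraph{Definition of a trap.}
Fix integers $k\ge1$ and $L\ge0$. From a node $v_k$ of height $2(j_0+k)$, repeatedly follow child $b$, and call the nodes met $v_k,u_k,v_{k-1},\dots,u_1,v_0$. Thus $v_i$ is a Max node of height $2(j_0+i)$, and $u_i$ is a Min node. Let $H$ be the set of the $b^{j_0}$ leaves that can be reached from $v_0$ when Max always selects child $b$. We call $v_k$ a \emph{trap} if the following hold.
\begin{enumerate}
\item[(T1)] No node on this path or below $v_0$ is solved. Every leaf below $v_0$ and outside $H$ has rank at most $y_0$.
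\item[(T2)] For $1\le i\le k$, every sibling of $v_{i-1}$ has $W>z_{j_0+i-1}$.
\item[(T3)] For $1\le i\le k$ and every sibling $w$ of $u_i$, all the descendants of $w$ of height $2(i-L)^+$ have $W\in[x_i,y_i]$. If $r>0$, we also require that $w$ is solved.
\end{enumerate}
These conditions do not involve the ranks in $H$. A sibling meets (T2) with probability $1-z_0$. For each $i$, condition (T3) concerns fewer than $b^{2(j_0+L)}$ descendants. With $l=\min(i,L)$, each of them meets it with probability $y_l-x_l\ge\gamma_L$. The remaining requirements concern $O(k)$ nodes and have constant probability each. By independence, and since $\ln(1/\gamma_L)\le Cb^L$,
\begin{equation}\label{eq:ptrap}
\Prob(v_k\text{ is a trap})\ge\exp(-Ckb^{3L}).
\end{equation}

The leaves of $H$ decide the value of a trap. By (T3), each sibling of $u_i$ has $W\in[x_i,y_i]$. Going up the path, we get
\begin{equation}\label{eq:pivot}
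\begin{aligned}
\text{all ranks in $H$ are at most $y_0$}\ &\Longrightarrow\ W(v_k)\le y_k,\\
\text{all ranks in $H$ exceed $z_0$}\ &\Longrightarrow\ W(v_k)>z_{j_0+k}.
\end{aligned}
\end{equation}

Call the pair $(k,L)$ \emph{admissible} if, in every trap and for all $1\le i\le k$, every sibling of $u_i$ is
\begin{equation}\label{eq:adm}
\big(\varphi(x_i)-\gamma_{i+1},\,M_{i-1}\big)\text{-high}
\quad\text{and}\quad
\big(\varphi(y_i)+\gamma_{i+1},\,M_{i-1}\big)\text{-low}.
\end{equation}
We will check this for each algorithm.

\begin{lemma}\label{lem:hide}
If $(k,L)$ is admissible, then the first $T_k$ trajectories through a trap avoid $H$.
\end{lemma}

\begin{proof}
By (T1), the search inside the trap does not depend on the ranks in $H$ until it has reached $H$. So we may assume that these ranks are at most $y_0$. We prove by induction on $i$ that the first $T_i$ trajectories through $v_i$ avoid $H$, and that $v_i$ is $(\varphi(y_i)+\gamma_{i+1},M_i)$-low.

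All rewards below $v_0$ are at most $\varphi(y_0)$. A trajectory from $v_0$ to $H$ selects child $b$ at $j_0$ Max nodes, and at each of them an earlier trajectory selected another child. These $j_0=T_0$ earlier trajectories are distinct. This settles the case $i=0$.

Let $i\ge1$. By Lemma~\ref{lem:step} with $\eps=\gamma_i$, the node $u_i$ is $(\varphi(y_{i-1})+2\gamma_i,M_i/2)$-low. We have $\varphi(y_{i-1})+2\gamma_i\le\varphi(y_i)$ and $bM_{i-1}\le M_i/2$. So \eqref{eq:adm} and summation show that $v_i$ is $(\varphi(y_i)+\gamma_{i+1},M_i)$-low.

By induction, a trajectory can reach $H$ only if $u_i$ has already been visited at least $n=T_{i-1}$ times. Suppose that $v_i$ selects $u_i$ at time $t$, after exactly $n$ visits to it. The mean of $u_i$ is then at most
\[
\varphi(y_{i-1})+2\gamma_i+M_i/n\le\varphi(y_{i-1})+3\gamma_i .
\]
On the other hand, $t\ge n\ge M_i\ge G(2c^2M_{i-1})$. By Lemma~\ref{lem:step}, \eqref{eq:adm} and \eqref{eq:gaps}, each sibling of $u_i$ has index at least $\varphi(y_{i-1})+4\gamma_i$. The bonus of $u_i$ is therefore at least $\gamma_i$. Now \eqref{eq:bonus}, the bound $\gamma_i\le1/(c^2Kb^6)$ and \eqref{eq:G} give
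\[
t\ \ge\ G\big(\gamma_i^2n/c^2\big)\ \ge\ G\big(\gamma_i^{-4}M_i/c^2\big)\ \ge\ G\big(\gamma_{i+1}^{-3}KM_i\big)\ \ge\ \gamma_{i+1}^{-6}M_{i+1}.
\]
Since $t$ is an integer, $t\ge T_i$.
\end{proof}

\section{From traps to the root}

Traps are rare, but the minimax value is noise sensitive in the sense of \citet{bks}. We measure this with a second-moment recursion. It is a quantitative form of the bivariate method of \citet{ab}, which \citet{ms} applied to minimax trees.

\begin{lemma}\label{lem:amp}
Let $0\le r<r^*$. There are constants $\kappa_0,\kappa\in(0,1/8]$ such that the following holds for all large $D$ and every admissible pair $(k,L)$ with $kb^{3L}\le\kappa_0D$.
\begin{enumerate}
\item[(a)] If $r=0$, the search is $e^{-\kappa D}$-blind for $T_k$ trajectories.
\item[(b)] If $\mu$ is decisive, every move computed from the first $T_k$ trajectories and their rewards is a blunder with probability at least $\kappa$.
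\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_0=2(j_0+k)$ and $j_1=(D-2-h_0)/2$. For large $D$ we have $j_1\ge D/4$.

\emph{What the search can see.}
We define a \emph{view} $O_v$ for each non-root node of height at least $h_0$. At height $h_0$, the view lists all ranks in the subtree and all its solved nodes, except that the ranks in $H$ are erased if $v$ is a trap. Higher up, it records whether $v$ is solved, followed by $W(v)$ if it is, and by the views of the children if it is not. By Lemma~\ref{lem:hide} and induction on the height, $O_v$ determines the first $T_k$ trajectories through $v$ and their rewards. So $\hat A$ is a function of the views $O=(O_1,\dots,O_b)$ of the moves. At each height, the pairs $(O_v,W(v))$ are independent and identically distributed.

Let $Z_v(x)=\Prob(W(v)\le x\mid O_v)$. For $x\in(0,1)$ and $v$ of height $h$, set
\[
d_h(x)=\frac{\E\big[Z_v(x)(1-Z_v(x))\big]}{\Prob(W(v)\le x)\,\Prob(W(v)>x)}\in[0,1].
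\]
Given the view of a trap, the ranks in $H$ are still independent and uniform. So \eqref{eq:ptrap} and \eqref{eq:pivot} give
\begin{equation}\label{eq:d0}
d_{h_0}(x)\ge\Prob(v_k\text{ is a trap})\,\big(y_0(1-z_0)\big)^{|H|}\ge e^{-C\kappa_0D}
\qquad\text{for }x\in[y_k,z_{j_0+k}],
\end{equation}
where $C$ does not depend on $\kappa_0$.

Above height $h_0$, we have $Z_v\in\{0,1\}$ at a solved node. Otherwise $Z_v=\prod_iZ_i$ at a Max node and $1-Z_v=\prod_i(1-Z_i)$ at a Min node, where $i$ ranges over the children. Let $p$ be the mean of one factor. Its second moment is $p\,(1-(1-p)d_{h-1})$, and so
\begin{equation}\label{eq:drec}
d_h=(1-r)\,\Phi_p(d_{h-1}),\qquad\Phi_p(d)=\frac{1-(1-(1-p)d)^b}{1-p^b}.
\end{equation}
At the next level, $p$ is replaced by $1-p^b$.

\emph{Proof of (b).}
Take $x=\xi$, so that $p=s$ at every level. The map $(1-r)\Phi_s$ is increasing and vanishes at $0$, where its slope is $(1-r)\lambda>1$. Hence there are constants $\lambda'>1$ and $d^*>0$ such that $d_h\ge\min(\lambda'd_{h-1},d^*)$. By \eqref{eq:d0}, $d_{D-1}\ge d^*$ if $\kappa_0$ is small enough. For every move $i$,
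\begin{equation}\label{eq:blunder}
\Prob(i\text{ is a blunder}\mid O)=Z_i(\xi)\Big(1-\prod_{l\ne i}Z_l(\xi)\Big)\ \ge\ \prod_{l=1}^bZ_l(\xi)\big(1-Z_l(\xi)\big).
\end{equation}
The right side does not depend on $i$, and its mean is at least $(s(1-s)d^*)^b$.

\emph{Proof of (a).}
Let $\rho_h=1-d_h$, so that $\Var Z_v(x)\le\rho_h(x)$. By \eqref{eq:drec},
\[
\rho_h=\frac{(p+(1-p)\rho_{h-1})^b-p^b}{1-p^b}.
\]
This polynomial in $\rho_{h-1}$ has no constant term, its coefficients are non-negative with sum $1$, and its leading coefficient is at least $\tau=(1-p)^b$. Thus $\rho_h\le(1-\tau)\rho_{h-1}+\tau\rho_{h-1}^2$, which gives
\[
\frac{\rho_h}{1-\rho_h}\le\frac{1-\tau+\tau\rho_{h-1}}{1+\tau\rho_{h-1}}\cdot\frac{\rho_{h-1}}{1-\rho_{h-1}}
\le\frac1{1+\tau}\cdot\frac{\rho_{h-1}}{1-\rho_{h-1}} .
\]
One of $p$ and $1-p^b$ is at most $s$, so $\tau\ge\xi^b$ on at least one of any two consecutive levels. By \eqref{eq:d0}, for each move $i$,
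\[
\Var Z_i(x)\le(1+\xi^b)^{-D/4}e^{C\kappa_0D}\qquad\text{for }x\in[y_k,z_{j_0+k}].
\]
Write $W_i=W(i)$. For smaller $x$, the variance is at most $\Prob(W_i\le y_k)\le bf^{j_1}(y_0)$. For larger $x$, it is at most $\Prob(W_i>z_{j_0+k})\le1-f^{j_1}(z_0)$. Both are at most $Ce^{-j_1}$, because these two orbits converge to $0$ and $1$, where $f'$ vanishes. So, if $\kappa_0$ is small enough,
\[
\sigma:=\sup_x\sqrt{\Var Z_i(x)}\le e^{-\kappa D}.
\]

Let $\Psi(x)=\E Z_i(x)$ be the distribution function of $W_i$, which is continuous. Then
\[
\Prob(1\text{ is optimal}\mid O)=\E\Big[\prod_{i>1}Z_i(W_1)\ \Big|\ O\Big].
\]
For $i>1$, $Z_i$ is independent of $W_1$. Replacing each $Z_i(W_1)$ by $\Psi(W_1)$ therefore changes the right side by at most $(b-1)\sigma$ in $L^1$. What remains is $\int(1-Z_1(x))\,\mathrm d\big(\Psi(x)^{b-1}\big)$, which is within $\sigma$ in $L^1$ of its mean $1/b$. The same holds for every move. As $\hat A$ is a function of $O$,
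\[
|\Prob(\hat A\text{ is optimal})-1/b|\le\sum_{i=1}^b\E\,\big|\Prob(i\text{ is optimal}\mid O)-1/b\big|\le b^2\sigma .
\]
Similarly, the conditional probability in \eqref{eq:blunder} is within $b\sigma$ of $s-s^b$ in $L^1$, so the blunder probability of $\hat A$ is within $b^2\sigma$ of $s-s^b$. Decreasing $\kappa$ absorbs the factor $b^2$.
\end{proof}

\section{Polynomial UCT and AlphaZero lower bound}

\begin{theorem}\label{th:poly}
Run Polynomial UCT or AlphaZero on the random game with $r=0$. There is $\kappa>0$ such that, for all large even $D$, the search is $e^{-\kappa D}$-blind for
\[
\exp_2(\exp_2(\kappa D))
\]
trajectories. Conversely, with probability at least $1-b^{-D}$, the most visited move is optimal for all $T\ge\exp_2(\exp_2(D))$.
\end{theorem}

\begin{proof}
We show that one constant $L$ makes $(k,L)$ admissible for every $k$. Let $w$ be a sibling of $u_i$. Each trajectory through $w$ passes through exactly one of the descendants in (T3), whose values lie in $[\varphi(x_i),\varphi(y_i)]$. If $i\le L$, these descendants are leaves and \eqref{eq:adm} is immediate.

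If $i>L$, let $A=K^{2^{i-L}}$. By Lemma~\ref{lem:worst}(b), each descendant satisfies
\[
|S(n)-nV|\le An^{3/4}\le\gamma_{i+1}n+A^4\gamma_{i+1}^{-3}.
\]
There are fewer than $b^{2(j_0+i)}$ of them. By summation, \eqref{eq:adm} holds if
\[
b^{2(j_0+i)}A^4\gamma_{i+1}^{-3}\le M_{i-1}.
\]
The left side is at most $\exp_2\big(C(i+2^{i-L})\big)$, and $M_{i-1}\ge\exp_2(2^{i-1})$ by \eqref{eq:G}. So the inequality holds for all $i>L$ once $L$ is a large enough constant. Now apply Lemma~\ref{lem:amp}(a) with $k=\lfloor\kappa_0Db^{-3L}\rfloor$, and note that $T_k\ge M_k\ge\exp_2(2^k)$.

The converse follows from \eqref{eq:upper}, since $F^j(R)\le(K^2R)^{2^j}$.
\end{proof}

\section{UCT lower bound}

\begin{theorem}\label{th:uct}
Run UCT on the random game with $r=0$. There is $\kappa>0$ such that, for all large even $D$, the search is $e^{-\kappa D}$-blind for
\[
\tow\big(\kappa D/b^{3\log^*D}\big)
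\]
trajectories. Conversely, with probability at least $1-b^{-D}$, the most visited move is optimal for all $T\ge\tow(D)$.
\end{theorem}

\begin{proof}
Take $L=\log^*D+3$, $k=\lfloor\kappa_0Db^{-3L}\rfloor$ and $\eps=\gamma_{k+1}/k$. For large $D$ we have $k\ge1$. Since $M_i\ge\tow(i)$, we also have
\[
b^{2(j_0+k)}\eps^{-3}\le e^{CD}\le e^{e^D}\le\tow(L-1)\le M_{L-1}.
\]
As before, \eqref{eq:adm} is immediate for $i\le L$. For $L<i\le k$, Lemma~\ref{lem:worst}(a) shows that each descendant in (T3) satisfies $|S(n)-nV|\le\gamma_{i+1}n+F^{i-L}(\eps^{-3})$. By \eqref{eq:G}, the additive terms sum to at most
\[
b^{2(j_0+k)}F^{i-L}(\eps^{-3})\le F^{i-L}\big(b^{2(j_0+k)}\eps^{-3}\big)\le F^{i-L}(M_{L-1})=M_{i-1}.
\]
So $(k,L)$ is admissible, and Lemma~\ref{lem:amp}(a) applies with $T_k\ge\tow(k)$.

For the converse, $2KF(R)\le e^{2KR}$ when $R\ge1$. Hence $F^j(R)\le\tow(j+\log^*(2KR))$, and we conclude by \eqref{eq:upper}.
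\end{proof}

\begin{remark}
We have not removed the factor $b^{3\log^*D}$ when $r=0$, although it disappears for $0<r<r^*$ (Theorem~\ref{th:eval}). Our constants $\kappa$ are very small, so the theorems describe growth in $D$ and give no useful numbers for small depths. As in \citet{om}, ``AlphaZero'' refers to the selection rule. A trained policy network, whose weights depend on the game, is not covered.
\end{remark}

\section{A sharp threshold for the evaluator}

We now ask how many positions an evaluator must solve to rescue the search. \citet{pearl83} proposed randomly placed early terminal positions as a cure for the pathology of fixed-depth minimax. Stability conditions such as $(1-r)\lambda\le1$ are known to govern whether the top of a random game determines its value \citep[Theorem~3.1]{ms}, and the recursion below is of the type studied by \citet{hm}. What we add is the size of the jump in the search budget.

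\begin{theorem}\label{th:eval}
Let $\mu$ be decisive.
\begin{enumerate}
\item[(a)] Let $0<r<r^*$. There is $\kappa>0$ such that, for all large even $D$, every move computed from the first $T$ trajectories and their rewards is a blunder with probability at least $\kappa$. This holds for $T\le\tow(\kappa D)$ under UCT, and for $T\le\exp_2(\exp_2(\kappa D))$ under Polynomial UCT and AlphaZero.
\item[(b)] Let $r\ge r^*$ and $\delta>0$. There is $T(\delta)$, independent of $D$, such that under all three rules and for all $T\ge T(\delta)$, the most visited move is a blunder with probability at most $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The siblings in (T3) are now terminal, so $(k,0)$ is admissible for every $k$. Apply Lemma~\ref{lem:amp}(b) with $k=\lfloor\kappa_0D\rfloor$.

(b) No node is \emph{$0$-certified}. A node is \emph{$(h+1)$-certified} for a player if it is terminal and won by that player, or if it is non-terminal and one of the following holds: the player moves and some child is $h$-certified for them, or the opponent moves and all children are.

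For a non-root node of height at least $h$, let $p_h$ and $1-q_h$ be the probabilities that it is $h$-certified for the player to move and for the opponent. Then $p_0=0$, $q_0=1$, and
\[
p_{h+1}=rs+(1-r)(1-q_h^b),\qquad q_{h+1}=rs+(1-r)(1-p_h^b).
\]
The sequence $p_h$ increases, $q_h$ decreases, and $p_h\le s\le q_h$. Write their limits as $s(1-y/b)$ and $sQ$, with $y\in[0,b]$ and $Q\ge1$. Subtract $s=rs+(1-r)(1-s^b)$ from the two limiting equations, and use $(1-r)s^{b-1}\le1/b$. This gives $y\le Q^b-1$ and $b(Q-1)\le1-(1-y/b)^b$, hence
\[
b\big((1+y)^{1/b}-1\big)\le1-(1-y/b)^b .
\]
Both sides vanish at $y=0$. On $(0,b]$ the left side has the strictly larger derivative, because $(1+y)^{-1/b}>1-y/b$. Therefore $y=0$ and $Q=1$.

Choose $h$ with $b(q_h-p_h)\le\delta$. With probability at least $1-\delta$, every move is $h$-certified for its winner; if $D\le h$, this holds surely. Let $\eps=(a_+-a_-)/(2h+2)$ and $R=F^h(\eps^{-3})$. By induction on $h$, using Lemma~\ref{lem:step} and summation, a node that is $h$-certified for Max is $(a_+-h\eps,R)$-high. Likewise, a node that is $h$-certified for Min is $(a_-+h\eps,R)$-low. Lemma~\ref{lem:root} gives the claim with $T(\delta)=F(R)$.
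\end{proof}

For example, $r^*\approx0.19$ when $b=2$, and $r^*\approx0.63$ when $b=35$.

\section{Win/loss upper bound}

Our traps use many distinct reward levels, and some such assumption is necessary. With pure win/loss rewards, neither the tower nor the double exponential can occur, even in the worst case.

\begin{theorem}\label{th:binary}
On every tree with rewards in $\{0,1\}$, and under all three rules, the most visited move is optimal for all $T\ge\exp(CD^2)$, where $C$ depends only on $b$ and $c$.
\end{theorem}

\begin{proof}
Let $w_v(N)$ be the number of rewards equal to $V(v)$ among the first $N$ trajectories through $v$. We show by induction on the height $h$ of $v$ that
\begin{equation}\label{eq:binary}
N\le Q^h\,(w_v(N)+1),\qquad N-w_v(N)\le A_h\sqrt N,
\end{equation}
where $Q\ge b$ is a constant, $A_0=1$ and $A_h=CQ^{2h}A_{h-1}$. This is clear if $v$ is terminal, and follows by summation if all children have the same value.

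Otherwise, by symmetry, we may assume that $v$ is a Max node with a child $u$ of value $1$. Let $\eta=Q^{1-h}$ and $t_0=G(4c^2)$. At a time $t\ge t_0$, after $n'\ge1$ visits, $u$ has mean at least $\eta-1/n'$ and bonus at least $2/n'$. If $n'=0$, its bonus is at least $2$. In both cases its index is at least $\eta+\frac12\beta_u(t,n')$.

Let $u$ receive $m_u$ of the first $N$ trajectories, so that $m_u\le(w_v(N)+1)/\eta$. Suppose that another child $i$ receives $n+1$ of them, with $n\ge t_0$. At its last selection, at some time $t\in[n,N)$,
\begin{equation}\label{eq:select}
S_i(n)/n+\beta_i(t,n)\ge\eta+\tfrac12\beta_u(t,n')\qquad\text{for some }n'\le m_u .
\end{equation}
If $n\ge4c^4(m_u+1)$, then $\beta_i(t,n)\le\frac12\beta_u(t,n')$, and so $\eta n\le S_i(n)\le w_v(N)$. In every case, each child receives at most $C(w_v(N)+1)/\eta$ trajectories, where $C$ does not depend on $Q$. This proves the first part of \eqref{eq:binary} when $Q\ge bC$.

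If moreover $V(i)=0$, then $S_i(n)\le A_{h-1}\sqrt N$. One of the two terms on the left of \eqref{eq:select} is at least $\eta/2$. By \eqref{eq:bonus}, every child of value $0$ therefore receives at most
\begin{equation}\label{eq:bad}
1+t_0+\big(2A_{h-1}/\eta+4c^2/\eta^2\big)\sqrt N
\end{equation}
trajectories. Every child of value $1$ returns at most $A_{h-1}\sqrt N$ zeros. Summing over the children proves the second part of \eqref{eq:binary}.

Finally, $A_D\le\exp(CD^2)$. By \eqref{eq:bad}, a suboptimal move receives at most $A_D\sqrt T$ of the first $T$ trajectories, which is less than $T/b$ once $T>(bA_D)^2$.
\end{proof}

Together with Theorem~\ref{th:uct}, this shows that perturbing the rewards can make the search far slower. On the balanced random win/loss game, UCT needs at most $\exp(O(D^2))$ trajectories. Once the outcomes carry an independent uniform score of any fixed size, however small, it blunders as often as a random player for a tower of $D^{1-o(1)}$ exponentials.

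\end{document}
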